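\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sH}{\mathsf{H}}

\title{The Capacity of Fixed-Length Byzantine Symmetric Private Information Retrieval with Two or More Messages and Any Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nomeir, Aytekin and Ulukus studied symmetric private information retrieval from $N$ servers, of which $B\ge1$ are Byzantine and pool their storage, masks and queries. They found that the one-round zero-error capacity tends to $1-4B/N$ as the number of messages $K$ grows. We determine the capacity for every $K\ge2$, every number of rounds and every error probability below one. We assume perfect privacy against a single coalition, a user who follows the protocol, answer lengths fixed in advance, and unconstrained storage prepared for one retrieval. At zero error, the one-round capacity is exactly $(1-4B/N)^+$. If $N>3B$, the zero-error capacity is $1-5B/(2N)$ with two rounds and $1-2B/N$ with three or more. If $N\le3B$, it is zero for any number of rounds. At any positive error probability, the capacity is $(1-3B/N)^+$ with one round and $(1-2B/N)^+$ with two or more.
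\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers while hiding its index. Symmetric PIR (SPIR) \cite{gikm} also hides the other messages from the user. With replicated storage, the respective capacities are $(1+\frac1N+\dots+\frac1{N^{K-1}})^{-1}$ \cite{c_pir} and $1-\frac1N$ \cite{c_spir}. Extra rounds do not increase the PIR capacity, even if $T$ servers collude \cite{multiround}. If the messages must also be hidden from any $X$ servers, the one-round PIR capacity tends to $(1-\frac{X+T}{N})^+$ as $K\to\infty$ \cite{csa}, where $a^+=\max\{a,0\}$. With secure storage, even the symmetric capacity can depend on $K$: for $N=3$ and $X=T=1$, it is $\frac23(1+\frac12+\dots+\frac1{2^{K-1}})^{-1}$ \cite[Corollary~4]{csa}.

The zero-error capacity of replicated PIR with $B$ Byzantine servers was found in \cite{bpir}. Coded storage is treated in \cite{jiajafar,sunzhang}. For replicated SPIR with $B$ corrupted answers, the zero-error capacity is $1-\frac{T+2B}{N}$ \cite{ws}. It rises to $1-\frac{T+B}{N}$ if a vanishing error is allowed and the adversary has limited knowledge \cite{wss}. Related results appear in \cite{ekn} for the communication complexity of PIR and in \cite{bitar} for secret sharing. For replicated PIR without collusion or symmetric privacy, $B+1$ rounds raise the number of useful servers from $N-2B$ to $N-B$ \cite{ylk}.

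The closest work is that of Nomeir, Aytekin and Ulukus \cite{nae}. There, the Byzantine servers share all they know, and they may use their answers to leak data as well as to cause errors. The main theorem of \cite{nae} gives the capacity $1-\frac{4B}{N}$ for one round and $K\to\infty$. Its converse uses decodability from any $N-2B$ honest answers, which is a zero-error property. It then drops symmetric privacy and invokes \cite{csa}. For finite $K$ and $N>4B$, this route gives the upper bound
\begin{align}\label{old}
\Big(1-\frac{4B}{N}\Big)\Big(1-\Big(\frac{B}{N-3B}\Big)^{K}\Big)^{-1},
\end{align}
which is strictly above the achievable rate.

In this paper, we remove the three restrictions to infinitely many messages, to zero error and to one round. In the setting of \cite{nae} itself, we show that the capacity is $(1-\frac{4B}{N})^+$ for every $K\ge2$. The reason is that a Byzantine coalition can announce, with one bit, whether its storage has a given value. We then find the capacity of fixed-length schemes for all numbers of rounds and all error probabilities. Interaction can remove the cost of hiding the index as well as half the cost of correcting errors. The most delicate case is two rounds at zero error, where the optimal scheme codes jointly across two rounds of equal length and has rate $1-\frac{5B}{2N}$.

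Our schemes use several known tools: Shamir sharing \cite{shamir}, cross subspace alignment \cite{csa}, Gabidulin codes \cite{gabidulin}, pairwise authentication of shares \cite{rb}, one-time truth tables \cite{ikmop}, and the pseudo-bases of Kurosawa and Suzuki \cite{ks}. Exposing Byzantine servers by fetching a few blocks again is an idea used in \cite{ylk}. Our one-round zero-error scheme is a variant of the scheme in \cite{nae}.

\section{Problem Formulation}
All alphabets are finite, and logarithms are to base two. The messages $W=(W_1,\dots,W_K)$ are independent and uniform on a set of size $2^L$. A dealer applies an arbitrary randomized map to $W$ and gives $S_n$ to server $n\in[N]$. The storage $S_n$ includes any masking variables, and its size is not constrained. The user has a uniform index $\theta\in[K]$ and private randomness $U$. The variables $\theta$, $U$ and $(W,S_{[N]})$ are independent.

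There are $r$ rounds. In round $t$, the user sends server $n$ a query $Q_{n,t}$, which is a prescribed function of $\theta$, $U$ and the answers of earlier rounds. The server returns an answer $A_{n,t}$ from an alphabet $\mathcal{A}_{n,t}$ fixed in advance. An honest server computes it from $S_n$ and $Q_{n,1},\dots,Q_{n,t}$. We omit the round index to denote all rounds. At the end, the user computes an estimate $\hat W$ from $(\theta,U,A_{[N]})$.

An \emph{attack} consists of a coalition $\cB\subseteq[N]$ with $|\cB|\le B$, a random variable $\gamma$ independent of $(W,S_{[N]},\theta,U)$, and arbitrary rules that produce the answers of $\cB$ from $\gamma$, $S_{\cB}$ and the queries received by $\cB$ so far. Answering honestly is one such rule. The view of the coalition is $V_{\cB}=(\gamma,S_{\cB},Q_{\cB})$.

Three conditions must hold under every attack. First, the coalition learns nothing about the messages or the index,
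\begin{align}\label{P1}
I(V_{\cB};W,\theta)=0.
\end{align}
Second, the user learns nothing about the undesired messages $W_{\theta^c}$,
\begin{align}\label{P2}
I(W_{\theta^c};Q_{[N]},A_{[N]}\mid\theta)=0.
\end{align}
Third, decoding succeeds,
\begin{align}\label{P3}
\Pr[\hat W\ne W_k\mid\theta=k]\le\epsilon,\qquad k\in[K].
\end{align}
The rate is $L/D$, where $D=\sum_{n,t}\log|\mathcal{A}_{n,t}|$. The capacity $C_\epsilon(r)$ is the supremum of $\liminf L/D$ over sequences of schemes with $L\to\infty$. It is zero if there is no such sequence.

\begin{remark}
For $r=1$, the pair $(\theta,Q_{\cB})$ is independent of $(W,S_{\cB})$. Hence \eqref{P1} is equivalent to $I(S_{\cB};W)=I(Q_{\cB};\theta)=0$, and the case $r=1$, $\epsilon=0$ is the problem of \cite{nae}. That paper measures the download by the sum of the entropies of the answers. Our result for this case covers both measures.
\end{remark}

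\begin{remark}
As in \cite{nae}, the servers that pool their knowledge are those that may lie. We do not consider a second, curious coalition that acts alongside the Byzantine one, or a dealer who sees the queries.
\end{remark}

\section{Main Result and Consequences}
\begin{theorem}\label{main}
In the model of Section~II, let $B\ge1$ and $K\ge2$. If $N\le3B$, then $C_0(r)=0$ for all $r$. If $N>3B$, then
\begin{align}\label{zero}
C_0(r)=\begin{cases}
\big(1-\frac{4B}{N}\big)^+, & r=1,\\[2pt]
1-\frac{5B}{2N}, & r=2,\\[2pt]
1-\frac{2B}{N}, & r\ge3.
\end{cases}
\end{align}
For all $N$ and all $0<\epsilon<1$,
\begin{align}\label{eps}
C_\epsilon(r)=\begin{cases}
\big(1-\frac{3B}{N}\big)^+, & r=1,\\[2pt]
\big(1-\frac{2B}{N}\big)^+, & r\ge2.
\end{cases}
\end{align}
The positive rates in \eqref{eps} are achieved with error probability tending to zero. The value of $C_0(1)$ is unchanged if $D$ is replaced by the sum of the entropies of the honest answers.
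\end{theorem}

In one round, the threshold for hiding the index can be chosen separately.

\begin{corollary}\label{corT}
Let $r=1$, $B,T\ge1$ and $K\ge2$. Replace \eqref{P1} by $I(S_{\cB};W)=0$ for $|\cB|\le B$ and $I(Q_{\cT};\theta)=0$ for $|\cT|\le T$. Then the capacity is $(1-\frac{3B+T}{N})^+$ for $\epsilon=0$, and $(1-\frac{2B+T}{N})^+$ for $0<\epsilon<1$.
\end{corollary}

\begin{remark}
Theorem~1 of \cite{nae} is the limit $K\to\infty$ of the first line of \eqref{zero}. For $N=5$, $B=1$ and $K=2$, the argument of \cite{nae} places $C_0(1)$ between $\frac15$ and $\frac4{15}$, by \eqref{old}. Theorem~\ref{main} gives $\frac15$, $\frac12$ and $\frac35$ for one, two and three rounds. Corollary~\ref{corT} with $T=1$ gives, for every $K\ge2$, the value $1-\frac{3B+1}{N}$ stated asymptotically in \cite[Lemma~1]{nae}.
\end{remark}

\begin{remark}
The two-round penalty $5B$ out of $2N$ arises as follows. Noise occupies $2B$ dimensions in the first round and $B$ in the second. A server that lies in the first round is identified and costs one erasure in each round. A server that lies only in the second round costs one error, which is worth two erasures. Either way, each Byzantine server costs two dimensions.
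\end{remark}

\begin{remark}
The interactive schemes use tables that serve a single retrieval. For fixed $N$, $B$ and $K$, the storage is polynomial in $L$ in all our schemes except the two-round zero-error scheme, where it is exponential. We make no claim about interactive schemes with limited storage or with adaptively chosen answer lengths.
\end{remark}

\section{Achievable Schemes}\label{schemes}
We give five schemes and prove here that they decode correctly. Conditions \eqref{P1} and \eqref{P2} are proved in Section~\ref{privacy}. Throughout, $N>2B$, since the claimed capacities are zero otherwise.

\subsection{Encodings and Sharings}
Fix a prime $p>2N$, and let $\alpha_n=n$ and $\beta_n=N+n$ in $\F_p$ for $n\in[N]$. Let $\F$ be the field with $p^{2N}$ elements, and let $\{b_{i,t}:i\in[N],\,t\in\{1,2\}\}$ be a basis of $\F$ over $\F_p$. The Cauchy matrix $(\frac{1}{\alpha_n-\beta_i})_{n,i}$ is invertible over $\F_p$, so the elements $g_{n,t}=\sum_i\frac{b_{i,t}}{\alpha_n-\beta_i}$ also form a basis.

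A message consists of $m$ blocks in $\F^\ell$, where $\ell$ depends on the scheme and $m\to\infty$. For a block $w$, put $f_w(\xi)=\sum_{j=0}^{\ell-1}w_j\xi^{p^j}$. This is $\F$-linear in $w$ and $\F_p$-linear in $\xi$. For a whole message $w$, let $f_w(\xi)\in\F^m$ be the row vector of the values for its blocks, and define
\begin{align}\label{cnt}
c_{n,t}(w)=\sum_{i=1}^N\frac{f_w(b_{i,t})}{\alpha_n-\beta_i}=f_w(g_{n,t}).
\end{align}
Put $\nu_1=2B$ and $\nu_2=B$. A \emph{type-$t$ encoding} of $w$ is an $N\times m$ matrix $Y_t$ with rows
\begin{align}\label{enc}
Y_{n,t}=c_{n,t}(w)+z_t(\alpha_n),
\end{align}
where $z_t$ is a polynomial of degree less than $\nu_t$ with coefficients in $\F^m$.

\begin{lemma}\label{decode}
Let $\cI_1,\cI_2\subseteq[N]$ satisfy $(|\cI_1|-\nu_1)^++(|\cI_2|-\nu_2)^+\ge\ell$. If two messages have type-$t$ encodings that agree in the rows $\cI_t$, for $t=1,2$, then the messages are equal.
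\end{lemma}
\begin{Proof}
Let $w$ be the difference of the two messages in one block. On $\cI_t$, the map $n\mapsto f_w(g_{n,t})$ agrees with a polynomial in $\alpha_n$ of degree less than $\nu_t$. The vectors $\lambda\in\F_p^{\cI_t}$ with $\sum_n\lambda_n\alpha_n^j=0$ for $0\le j<\nu_t$ form a space of dimension $(|\cI_t|-\nu_t)^+$. Each of them gives $f_w(\sum_n\lambda_ng_{n,t})=0$. Since the $g_{n,t}$ are independent over $\F_p$, the polynomial $f_w$ vanishes on an $\F_p$-space with at least $p^\ell$ elements. Its degree is at most $p^{\ell-1}$, so $w=0$.
\end{Proof}

We use two kinds of secret sharing. A \emph{long sharing} of a message gives server $n$ row $n$ of a type-2 encoding with uniform $z_2$. A \emph{short sharing} of a vector $\sigma$ over $\F$ gives server $n$ the value $\phi(\alpha_n)$, where $\phi$ is uniform among the polynomials of degree at most $B$ with $\phi(0)=\sigma$. Every sharing uses fresh randomness. In both kinds, any $B$ shares are uniform, whatever the secret. A short sharing has minimum distance $N-B$, so it corrects $B$ wrong shares if $N>3B$.

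\subsection{Blind Retrieval}
The following step is cross subspace alignment with a mask \cite{csa,nae}. For $k\in[K]$ and $i\in[N]$, the dealer draws $x_{k,i}$ independently and uniformly among the polynomials of degree at most $B$ with coefficients in $\F^m$ and $x_{k,i}(\beta_i)=f_{W_k}(b_{i,1})$. It also draws an independent uniform polynomial $z$ of degree less than $\nu_1$ with coefficients in $\F^m$. Server $n$ stores $x(\alpha_n)=(x_{k,i}(\alpha_n))_{k,i}$ and $z(\alpha_n)$.

Let $\Omega$ be the vector space of tuples $y=(y_{k,i})_{k,i}$ of polynomials over $\F$ of degree at most $B$. Its size does not depend on $m$. Say that $y$ \emph{selects} $j$ if $y_{k,i}(\beta_i)=\mathbf{1}\{k=j\}$ for all $k$ and $i$. Write $W(y)=W_j$ in that case, and $W(y)=0$ if $y$ selects no index.

In every scheme, the user draws $y$ uniformly among the tuples that select $\theta$. In blind retrieval, it sends $y(\alpha_n)$ to server $n$, whose prescribed answer is
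\begin{align}\label{blind}
Y_{n,1}=z(\alpha_n)+\sum_{k,i}\frac{x_{k,i}(\alpha_n)\,y_{k,i}(\alpha_n)}{\alpha_n-\beta_i}.
\end{align}
This equals $c_{n,1}(W_\theta)+z_1(\alpha_n)$, where
\begin{align}\label{z1}
z_1(\xi)=z(\xi)+\sum_{k,i}\frac{x_{k,i}(\xi)y_{k,i}(\xi)-x_{k,i}(\beta_i)y_{k,i}(\beta_i)}{\xi-\beta_i}.
\end{align}
The sum in \eqref{z1} is a polynomial of degree less than $\nu_1$. Thus $Y_1$ is a type-1 encoding of $W_\theta$, and $z_1$ is uniform and independent of $(W,\theta,x,y)$. For any $y'\in\Omega$, we write $Y_1(y')$ for the matrix given by \eqref{blind} with $y'$ in place of $y$.

\subsection{Finding Wrong Answers}
At zero error we use pseudo-bases \cite{ks}. For a $B\times m$ matrix $\Sigma$, let $J(\Sigma)\in[m]^B$ be the lexicographically first tuple of indices whose columns span the column space of $\Sigma$. For $J\in[m]^B$, the suffix $[J]$ selects the corresponding columns of a matrix, or blocks of a message. Call a $B\times N$ matrix a \emph{locator} if any $B$ of its columns are linearly independent.

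\begin{lemma}\label{locate}
Let $\sH$ be a locator, and let $\Delta\in\F^{N\times m}$ have at most $B$ nonzero rows. Then a row of $\Delta$ is nonzero if and only if the same row of $\Delta[J(\sH\Delta)]$ is nonzero.
\end{lemma}
\begin{Proof}
The matrix $\sH$ is injective on the vectors supported on the nonzero rows of $\Delta$. The selected columns of $\sH\Delta$ span all its columns. Hence the selected columns of $\Delta$ span all columns of $\Delta$.
\end{Proof}

We need two locators. The first, $\sH_1$, interpolates a vector in $\F^N$ at $\alpha_1,\dots,\alpha_N$ by a polynomial of degree less than $N$, and returns the values of that polynomial at $\beta_1,\dots,\beta_B$. If a vector of weight at most $B$ is in the kernel, its interpolant has $N$ roots and is zero. So $\sH_1$ is a locator.

The second is used when $\ell=N-2B$. By Lemma~\ref{decode}, any $N-B$ entries of a column of a type-2 encoding determine the block, and then also the noise polynomial. These columns therefore form an $[N,N-B]$ MDS code. A parity check matrix $\sH_2$ of this code is a locator, and $\sH_2Y_2=0$ for every type-2 encoding $Y_2$.

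At positive error we \emph{authenticate} a round, following \cite{rb}. Suppose that the query $q$ to server $n$ lies in a set whose size does not depend on $m$. Suppose also that the prescribed answer $a_n(q)$ is a vector over $\F$ of length at most $m$, determined by $q$ and the storage. Let $\mathbb{K}$ be the smallest extension of $\F$ with $|\mathbb{K}|\ge m^2$. For each $(j,n)\in[N]^2$, server $j$ stores a fresh uniform key $(\kappa_{j,n},(\rho_{j,n,q})_q)$ over $\mathbb{K}$, and server $n$ stores the tags
\begin{align}\label{tag}
\tau_{j,n,q}=\rho_{j,n,q}+\sum_{i\ge1}a_n(q)_i\,\kappa_{j,n}^{\,i}\qquad\text{for all }q.
\end{align}
Each server appends to its answer its keys for this round and its $N$ tags for the query it received. This adds $O(\log m)$ symbols. The user \emph{accepts} the answer of server $n$ if the received values satisfy \eqref{tag} for at least $N-B$ indices $j$.

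\begin{lemma}\label{auth}
The answers of honest servers are always accepted. The probability that some wrong answer is accepted in a given round is at most $N^2/m$.
\end{lemma}
\begin{Proof}
An honest answer passes the test for every honest $j$. Since $N-B>B$, an accepted wrong answer of $n\in\cB$ passes the test for some honest $j$. Up to the time of this answer, $\kappa_{j,n}$ has entered the view of the coalition only through the tags \eqref{tag}, where the $\rho_{j,n,q}$ act as one-time pads. So $\kappa_{j,n}$ is uniform and independent of that view. Subtracting the true tag equation from the forged one shows that $\kappa_{j,n}$ must be a root of a nonzero polynomial of degree at most $m$, determined by the view. This has probability at most $1/m$. A union bound over $(j,n)$ completes the proof.
\end{Proof}

\subsection{One Round}
\emph{Scheme 1 ($\epsilon=0$, $N>4B$, $\ell=N-4B$).} Run blind retrieval. The user outputs a message that has a type-1 encoding differing from the received matrix in at most $B$ rows. The true message qualifies. Any such encoding agrees with $Y_1$ in at least $N-2B$ rows, so the output is $W_\theta$ by Lemma~\ref{decode} with $\cI_2=\emptyset$.

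\medskip
\emph{Scheme 2 ($\epsilon>0$, $N>3B$, $\ell=N-3B$).} Run blind retrieval with authentication. At least $N-B$ rows are accepted. With probability at least $1-N^2/m$, all accepted rows are correct, and then they determine $W_\theta$ by Lemma~\ref{decode}.

\subsection{Several Rounds}
In the remaining schemes, the dealer draws a uniform pad $\pi\in\Omega$ and makes a short sharing of it. The user downloads these shares in the first round and then announces
\begin{align}
v=y+\pi
\end{align}
to all servers. As in a one-time truth table \cite{ikmop}, $v$ points to an entry that the dealer has prepared. We write $\Delta_t$ for the error matrix that the coalition adds to a type-$t$ encoding.

\medskip
\emph{Scheme 3 ($r=2$, $\epsilon>0$, $N>2B$, $\ell=N-2B$).} For each $v'\in\Omega$, the dealer makes a long sharing of $W(v'-\pi)$. Both rounds are authenticated.

In the first round, the user checks whether the accepted shares of $\pi$ lie on one polynomial of degree at most $B$. They include at least $B+1$ honest shares. Hence the check succeeds exactly when no wrong share is accepted, and then the user knows $\pi$ with certainty.

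If the check fails, the user sends a symbol $\perp$, to which the prescribed answer is zero, and outputs an arbitrary estimate. Thus a forgery never makes the user open the wrong entry. If the check succeeds, the user sends $v$ and the servers return entry $v$, which is a long sharing of $W_\theta$. The user decodes from the accepted rows by Lemma~\ref{decode}, with $\cI_1=\emptyset$ and $|\cI_2|\ge N-B$. The error probability is at most $2N^2/m$.

\medskip
\emph{Scheme 4 ($r=3$, $\epsilon=0$, $N>3B$, $\ell=N-2B$).} For each $v'\in\Omega$, the dealer makes a long sharing of $W(v'-\pi)$. For each $(v',J')\in\Omega\times[m]^B$, it makes a short sharing of the blocks $W(v'-\pi)[J']$.

In the first round, the user recovers $\pi$ by error correction. In the second, it sends $v$ and receives $Y_2+\Delta_2$, where $Y_2$ is a long sharing of $W_\theta$. Multiplying by $\sH_2$ gives $\sH_2\Delta_2$. In the third round, it sends $J=J(\sH_2\Delta_2)$, receives entry $(v,J)$, and recovers $W_\theta[J]$ by error correction.

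The user now subtracts the known terms $c_{n,2}$ from the columns $J$ of $Y_2+\Delta_2$. What remains in each column is a Reed--Solomon codeword plus an error of weight at most $B$, and the code has distance $N-B+1>2B$. This yields $\Delta_2[J]$, and Lemma~\ref{locate} identifies all wrong rows. The other rows, at least $N-B$ in number, determine $W_\theta$ by Lemma~\ref{decode}.

\medskip
\emph{Scheme 5 ($r=2$, $\epsilon=0$, $N>3B$, $\ell=2N-5B$).} Here both rounds carry data. The first round alone has no redundancy, so the user cannot compute a syndrome of its errors. The table does this instead.

The dealer prepares blind retrieval. For each $(v',\Sigma')\in\Omega\times\F^{B\times m}$, it computes
\begin{align}
y'=v'-\pi,\qquad J'=J\big(\Sigma'-\sH_1Y_1(y')\big).
\end{align}
Entry $(v',\Sigma')$ consists of a long sharing of $W(y')$ and a short sharing of $(J',Y_1(y')[J'])$. The latter secret is written with $O(\log m)$ symbols.

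In the first round, the user runs blind retrieval and receives $\tilde Y_1=Y_1+\Delta_1$. It also recovers $\pi$ by error correction. In the second round, it sends
\begin{align}\label{sigma}
v=y+\pi,\qquad \Sigma=\sH_1\tilde Y_1
\end{align}
to all servers, which return their shares of entry $(v,\Sigma)$. For this entry, $y'=y$ and $J'=J(\sH_1\Delta_1)$. The user therefore receives $\tilde Y_2=Y_2+\Delta_2$, where $Y_2$ is a long sharing of $W_\theta$, and it recovers $(J',Y_1[J'])$ by error correction. Comparison with $\tilde Y_1[J']$ gives $\Delta_1[J']$. By Lemma~\ref{locate}, the user learns exactly the set $\cF\subseteq\cB$ of nonzero rows of $\Delta_1$.

The user then looks for a message $w$ and a set $\cP\supseteq\cF$ with $|\cP|\le B$ such that a type-1 encoding of $w$ agrees with $\tilde Y_1$ outside $\cF$, and a type-2 encoding of $w$ agrees with $\tilde Y_2$ outside $\cP$. The pair $(W_\theta,\cB)$ is a solution. The encodings of any solution agree with $Y_1$ on $\cI_1=[N]\setminus\cF$ and with $Y_2$ on $\cI_2=[N]\setminus(\cP\cup\cB)$. Since $\cF\subseteq\cP\cap\cB$, we have $|\cP\cup\cB|\le2B-|\cF|$. Therefore
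\begin{align}
(|\cI_1|-2B)+(|\cI_2|-B)\ge(N-2B-|\cF|)+(N-3B+|\cF|)=\ell,
\end{align}
and Lemma~\ref{decode} gives $w=W_\theta$.

\medskip
Each message has $m\ell$ symbols. Schemes 1--4 download $Nm+O(\log m)$ symbols, and Scheme~5 downloads $2Nm+O(\log m)$. Letting $m\to\infty$ gives the rates in Theorem~\ref{main}. Any further rounds are left empty.

\section{Illustrative Example}
Let $N=4$ and $B=1$, so that $C_0(1)=0$ and $C_0(2)=\frac38$. We illustrate Scheme~5 with a small code over $\F_{11}$ in place of \eqref{cnt}. Blind retrieval can deliver any linear code, because the Cauchy matrix is invertible. A block $(a,b,c)$ of the desired message is encoded as
\begin{align}
Y_{n,1}=u_0+u_1n+an^2+bn^3,\qquad Y_{n,2}=u_2+cn+an^2,\qquad n\in[4],
\end{align}
where $u_0,u_1,u_2$ are uniform. After the first round, the user announces for each block the value at $5$ of the interpolating cubic,
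\begin{align}
\Sigma=-\tilde Y_{1,1}+4\tilde Y_{2,1}-6\tilde Y_{3,1}+4\tilde Y_{4,1}.
\end{align}
This value contains the noise $u_0+5u_1$, which is independent of the noise $u_0+nu_1$ in the answer of any one server. If an answer was altered, $\Sigma$ differs from its honest value in some block. The short sharing then names such a block and gives its four honest answers.

\emph{No wrong answer in the first round.} Interpolation gives $a$ and $b$. The values $Y_{n,2}-an^2=u_2+cn$ form a $[4,2]$ Reed--Solomon codeword. The user corrects one error and obtains $c$.

\emph{A wrong answer from server $j$ in the first round.} The user learns $j$ and discards both of its answers. The other three second-round answers give $a$ and $c$. The other three first-round answers then give $u_0+u_1n+bn^3$ for $n\ne j$. The determinant of this system is a Vandermonde determinant times the sum of the three points. That sum is $10-j\ne0$, so the user obtains $b$.

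In both cases, three symbols are decoded from eight.

\section{Converse Proof}\label{converse}
Call a server \emph{mute} if all its answer alphabets are singletons. Deleting the storage of a mute server changes no honest answer and preserves \eqref{P1}--\eqref{P3}. We may thus assume that mute servers store constants. Unless stated otherwise, we condition on $\theta=1$.

The next lemma is the reason that the bounds do not depend on $K$.

\begin{lemma}\label{key}
Let $\cX,\cT\subseteq[N]$ be disjoint sets of size at most $B$, and let $\bar A_{\cT,1}$ be the honest first-round answers of $\cT$. Then $\Xi=(U,S_{\cX},\bar A_{\cT,1})$ is independent of $W_1$.
\end{lemma}
\begin{Proof}
Write $\psi_q(S_{\cT})$ for the honest first-round answers of $\cT$ to the queries $q$. Fix a value $s$ of $S_{\cX}$, and run the scheme with $\theta=2$. If $\cX$ has a server that is not mute, let $\cX$ be the coalition, and let that server encode the bit $\mathbf{1}\{S_{\cX}=s\}$ in one of its answers. Otherwise $S_{\cX}$ is constant, and we let all servers be honest. In both cases, for all $q$ and $a$, the event
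\begin{align}
\{S_{\cX}=s,\ Q_{\cT,1}=q,\ \psi_q(S_{\cT})=a\}
\end{align}
is determined by $(Q_{[N]},A_{[N]})$. By \eqref{P2}, it is independent of $W_1$. First-round queries are independent of $(W,S_{[N]})$, so the product
\begin{align}
\Pr[Q_{\cT,1}=q\mid\theta=2]\cdot\Pr[S_{\cX}=s,\ \psi_q(S_{\cT})=a\mid W_1=w]
\end{align}
does not depend on $w$. Neither factor involves the attack, and $s$ and $a$ were arbitrary. Hence $(S_{\cX},\psi_q(S_{\cT}))$ is independent of $W_1$ for every $q$ that has positive probability when $\theta=2$.

By \eqref{P1} for the coalition $\cT$, the same values $q$ have positive probability when $\theta=1$. For $\theta=1$, each value of $U$ fixes one such $q$, and $U$ is independent of $(W,S_{[N]})$. The lemma follows.
\end{Proof}

Suppose that a function $h(\Xi,M)$ equals $W_1$ with probability at least $1-\epsilon$, where $M$ takes at most $2^d$ values. Lemma~\ref{key} gives $1-\epsilon\le\sum_\mu\Pr[h(\Xi,\mu)=W_1]\le2^{d-L}$, that is,
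\begin{align}\label{guess}
L+\log(1-\epsilon)\le d.
\end{align}

Put $d_t(\cI)=\sum_{n\in\cI}\log|\mathcal{A}_{n,t}|$ and $D_t=d_t([N])$. Given an ordering of the servers, let $\cG_1,\dots,\cG_4$ be the first four consecutive groups of $B$ servers. A group is smaller or empty if the servers run out. Let $\cN_j=[N]\setminus(\cG_1\cup\dots\cup\cG_j)$. The average of $d_t(\cN_j)$ over all orderings is $(1-\frac{jB}{N})^+D_t$.

\subsection{Any Error Probability}
Let the servers in $\cG_2$ send constants in all rounds, and take $\cX=\cG_1$ and $\cT=\cG_3$. Let $M$ consist of the first-round answers of $\cN_3$ and all later answers of $\cN_2$. From $(\Xi,M)$ we can compute all queries and answers, round by round, since the answers of $\cG_1$ follow from its storage and queries. So $\hat W$ is a function of $(\Xi,M)$, and \eqref{guess} gives
\begin{align}
L+\log(1-\epsilon)\le d_1(\cN_3)+\sum_{t\ge2}d_t(\cN_2).
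\end{align}
Averaging over the orderings,
\begin{align}\label{boundA}
N\big(L+\log(1-\epsilon)\big)\le(N-3B)^+D_1+(N-2B)^+(D-D_1).
\end{align}
As $L\to\infty$, this proves both upper bounds in \eqref{eps} and the last one in \eqref{zero}.

\subsection{Zero Error}
The following lemma applies the usual confusion argument, as in \cite{bpir}, to the last round.

\begin{lemma}\label{last}
Let $\epsilon=0$. When all servers are honest, $W_1$ is a function of $U$, the answers of rounds $1,\dots,r-1$, and the round-$r$ answers of the servers outside $\cG_2\cup\cG_3$.
\end{lemma}
\begin{Proof}
Consider two realizations $(w,s,u)$ and $(w',s',u)$ of $(W,S_{[N]},U)$, of positive probability, in which the listed variables agree. Let $a$ and $a'$ be their round-$r$ answers. In one attack, $\cG_2$ is honest until round $r$ and then sends the constants $a'_{\cG_2}$. In another, $\cG_3$ is honest until round $r$ and then sends $a_{\cG_3}$. The user sees the same answers in the first realization under the first attack as in the second realization under the second attack. It must decode correctly in both, so $w_1=w'_1$.
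\end{Proof}

\emph{One round.} Take $\cX=\cG_1$ and $\cT=\cG_4$, with all servers honest. By Lemma~\ref{last}, $W_1$ is a function of $\Xi$ and the answers of $\cN_4$. By Lemma~\ref{key},
\begin{align}
L=H(W_1\mid\Xi)\le\sum_{n\in\cN_4}H(A_{n,1}).
\end{align}
Averaging over the orderings,
\begin{align}\label{boundB}
NL\le(N-4B)^+\sum_{n=1}^NH(A_{n,1})\le(N-4B)^+D.
\end{align}
The same holds for every desired index, by relabeling. This proves $C_0(1)\le(1-\frac{4B}{N})^+$ for both measures of the download.

\medskip
\emph{Two rounds, $N>3B$.} Take $\cX=\cG_1$ and $\cT=\cG_2$, with all servers honest. Let $M$ consist of the first-round answers of $\cN_2$ and the second-round answers of $\cN_3$. The pair $(\Xi,M)$ determines all first-round answers, hence the second-round queries, and hence the second-round answers of $\cG_1$. By Lemma~\ref{last}, it determines $W_1$. Now \eqref{guess} gives $L\le d_1(\cN_2)+d_2(\cN_3)$, and on average
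\begin{align}\label{boundC}
NL\le(N-2B)D_1+(N-3B)D_2.
\end{align}
Adding \eqref{boundA} with $\epsilon=0$ yields $2NL\le(2N-5B)D$. Thus $C_0(2)\le1-\frac{5B}{2N}$.

\medskip
\emph{Any number of rounds, $N\le3B$.} We use the standard three-set argument; see, for example, \cite{ddwy}. The groups $\cG_1,\cG_2,\cG_3$ cover $[N]$. Suppose that $L>0$. By \eqref{P1}, $S_{\cG_1}$ is independent of $W$. So there are realizations $(w,s)$ and $(w',s')$ of positive probability with $s_{\cG_1}=s'_{\cG_1}$ and $w_1\ne w'_1$. In the first, let $\cG_2$ run the honest protocol on the storage $s'_{\cG_2}$. In the second, let $\cG_3$ run it on $s_{\cG_3}$. In both, the user interacts with the honest protocol on $(s_{\cG_1},s'_{\cG_2},s_{\cG_3})$. For each value of $U$ it gives the same output in both, which contradicts zero error. Hence $C_0(r)=0$.

\section{Privacy and Security Proofs}\label{privacy}
We treat the five schemes together. Fix an attack. Let $\kappa$ denote all authentication keys, including the $\rho_{j,n,q}$, and put
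\begin{align}
G=(W,\theta,\gamma,\kappa,x,y,z,\pi).
\end{align}
We regard $x$, $z$ and $\pi$ as drawn even in the schemes that do not use them, so that $Y_1$ and $v=y+\pi$ are always defined. Let $\Lambda$ be the list of the shares held by $\cB$ in all long and short sharings. All secrets are functions of $G$, and the sharings use independent randomness. Hence $\Lambda$ is uniform and independent of $G$. Define
\begin{align}
O=\big(\gamma,\ \kappa,\ x(\alpha_{\cB}),\ y(\alpha_{\cB}),\ Y_{\cB,1},\ \sH_1Y_1,\ v,\ \Lambda\big).
\end{align}

\begin{lemma}\label{servers}
In each scheme, $O$ determines $V_{\cB}$, the answers of $\cB$, and all queries after the first round. Moreover, $O$ is independent of $(W,\theta)$. Hence \eqref{P1} holds.
\end{lemma}
\begin{Proof}
For $n\in\cB$, the mask $z(\alpha_n)$ is obtained from $Y_{n,1}$, $x(\alpha_n)$ and $y(\alpha_n)$ through \eqref{blind}. The tags of server $n$ are functions of $\kappa$ and the rest of its storage. So $O$ determines $S_{\cB}$ and the first-round queries of $\cB$. It therefore determines both the prescribed and the actual first-round answers of $\cB$.

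Later queries are the same for all servers, and we check them scheme by scheme. In Scheme~3, the query is $\perp$ if a wrong share of $\pi$ is accepted, and $v$ otherwise. Which case occurs is determined by $\kappa$, $\Lambda$ and the answers of $\cB$. In Scheme~4, the second query is $v$. Then $O$ determines $\Delta_2$, and with it the third query $J(\sH_2\Delta_2)$. In Scheme~5, the second query is $(v,\sH_1Y_1+\sH_1\Delta_1)$, and $O$ determines $\Delta_1$. In each case, the remaining answers of $\cB$ are functions of its view. This proves the first claim.

For the second claim, condition on $(W,\theta)$ and draw the other variables in order. First draw $\gamma$, $\kappa$, $x$ and $y$, which are conditionally independent. The values $x(\alpha_{\cB})$ and $y(\alpha_{\cB})$ are uniform, since each polynomial has degree at most $B$ and is constrained at only one point, which is none of the $\alpha_n$. Next draw $z$, so that $z_1$ is uniform of degree less than $2B$. By \eqref{enc} and the definition of $\sH_1$, the pair $(Y_{\cB,1},\sH_1Y_1)$ is a fixed translate of
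\begin{align}
\big((z_1(\alpha_n))_{n\in\cB},\ z_1(\beta_1),\dots,z_1(\beta_B)\big).
\end{align}
These are values at no more than $2B$ distinct points, so the pair is uniform. Next draw $\pi$, which makes $v$ uniform. Finally, $\Lambda$ is uniform given $G$. Thus the conditional law of $O$ does not depend on $(W,\theta)$.
\end{Proof}

Symmetric privacy holds even if the coalition hands its entire view to the user.

\begin{lemma}\label{user}
In each scheme, $I(W_{\theta^c};W_\theta,Q_{[N]},A_{[N]},V_{\cB}\mid\theta)=0$. Hence \eqref{P2} holds.
\end{lemma}
\begin{Proof}
Fix $\theta=k$, and put
\begin{align}
O'=\big(W_k,\ \gamma,\ \kappa,\ x(\alpha_{\cB}),\ y,\ z_1,\ \pi,\ \Lambda\big).
\end{align}
Condition on $W$ and draw the variables in the same order as above. The components of $O'$ after $W_k$ are then independent, with laws that do not depend on $W$. So $O'$ is independent of $W_{k^c}$. Also, $O'$ determines $Y_1$ through \eqref{enc}, and hence it determines $O$. By Lemma~\ref{servers}, and since it contains $y$, it determines $V_{\cB}$, the answers of $\cB$, and all queries.

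Call a sharing \emph{opened} if the user asks for its shares. The variable $O'$ determines which sharings are opened. It also determines their secrets. Indeed, the user never announces an address other than $v=y+\pi$, so each opened secret is one of
\begin{align}
\pi,\qquad W_k,\qquad W_k[J(\sH_2\Delta_2)],\qquad\big(J(\sH_1\Delta_1),\,Y_1[J(\sH_1\Delta_1)]\big).
\end{align}

Let $\Gamma$ be the list of all $N$ shares of the opened sharings. Given $(G,\Lambda)$, the set of opened sharings is fixed and the sharings are independent. The conditional law of each depends only on its secret and on its part of $\Lambda$. Therefore the conditional law of $\Gamma$ given $(G,\Lambda)$ is a function of $O'$. It follows that $(O',\Gamma)$ is independent of $W_{k^c}$.

Every honest answer consists of a row of $Y_1$, shares in $\Gamma$, constants, keys, or tags computed from these and the queries. So $(W_k,Q_{[N]},A_{[N]},V_{\cB})$ is a function of $(O',\Gamma)$.
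\end{Proof}

Together with Sections~\ref{schemes} and~\ref{converse}, Lemmas~\ref{servers} and~\ref{user} prove Theorem~\ref{main}.

\begin{Proof}[Proof of Corollary~\ref{corT}]
The proof of Lemma~\ref{key} uses \eqref{P1} only through $I(Q_{\cT,1};\theta)=0$, so the lemma now holds for $|\cX|\le B$ and $|\cT|\le T$. In the derivations of \eqref{boundA} with $r=1$ and of \eqref{boundB}, give the group that serves as $\cT$ the size $T$. This replaces $3B$ by $2B+T$ and $4B$ by $3B+T$, which proves the upper bounds.

For achievability, modify Schemes~1 and~2. Let the $y_{k,i}$ have degree at most $T$, put $\nu_1=B+T$, and take $\ell=N-3B-T$ and $\ell=N-2B-T$, respectively. The sum in \eqref{z1} still has degree less than $\nu_1$, and the proof of Lemma~\ref{decode} is valid for any $\nu_1$. So decoding works as before. Any $T$ queries are uniform, and $S_{\cB}$ is a function of $(x(\alpha_{\cB}),z,\kappa)$, which is independent of $W$. Finally, for $\theta=k$, all queries and answers are functions of $(W_k,\gamma,\kappa,x(\alpha_{\cB}),y,z_1)$. As in Lemma~\ref{user}, this tuple is independent of $W_{k^c}$.
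\end{Proof}

\end{document}
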